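# Exact limits and lower bounds for coordinatewise couplings of the random logistic map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sixta and Rosenthal proved that common random number (CRN) simulation is an optimal coordinatewise coupling for monotone iterated random functions. They left open whether CRN brings together two copies of the random logistic map with $\mathrm{Beta}(\alpha+\frac12,\alpha-\frac12)$ inputs when $\alpha\le1$. We answer this using a closed-form invariant measure for the pair. For initial values $x,y\in(0,1)$ with $y\notin\{x,1-x\}$, the expected distance after $n$ steps tends to $(2\alpha-1)|\tan\pi\alpha|/(\pi\alpha)$ if $\frac12<\alpha<1$, is asymptotic to $\sqrt{6/(\pi^3n)}$ if $\alpha=1$, and decays geometrically if $\alpha>1$. For $\frac12<\alpha\le1$ and large $n$, no coordinatewise coupling improves on CRN by more than a factor depending on $\alpha,x,y$, although the Wasserstein distance decays geometrically. In the same range, CRN is asymptotically optimal among coordinatewise couplings if one copy starts from an independent stationary draw.

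## 1 Introduction

The convergence of a Markov chain is often assessed by simulating two copies and recording how far apart they are. If the chain is an iterated random function (IRF) $X_n=f(\theta_n,X_{n-1})$ [3], the simplest choice is to give both copies the same inputs $\theta_n$. This is common random number (CRN) simulation.

Building on Glasserman and Yao [6], Sixta and Rosenthal [11] compare CRN with all couplings in which the input pairs $(\theta_i,\theta_i')$ are independent. The smallest expected distance in this class is the coordinatewise Wasserstein distance (CWD). They show that CRN attains it for monotone IRFs. For other IRFs they propose rearranging the inputs. Their test case is the random logistic map
$$X_n=4\beta_nX_{n-1}(1-X_{n-1}),\qquad \beta_n\sim\mathrm{Beta}(\alpha+\tfrac12,\alpha-\tfrac12),\quad\alpha>\tfrac12,$$
for which CRN is optimal over one step but can be beaten over two. They leave open whether the expected distance under CRN tends to $0$ when $\alpha\le1$ [11, Section 5.1].

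Several things are known about this model. Chamayou and Letac [2] found its stationary law, $\mathrm{Beta}(\alpha,\alpha)$. Steinsaltz [12] proved local contractivity for $\alpha\ge2$. In [13], the closest earlier work, he proved under regularity conditions that random logistic maps converge to a random point when the Lyapunov exponent is negative, and do not when it is positive. Here the exponent has the sign of $1-\alpha$, so the location of the threshold is due to him. That dichotomy does not cover $\alpha=1$ or give the limiting distance.

Pairs driven by common noise have also been studied in other systems. Baxendale and Stroock [1] treat stochastic flows. Homburg and Kalle [8] find explicit invariant measures for pairs under piecewise affine maps. Goverse, Homburg and Lamb [7] show that time-averaged distances vanish at zero Lyapunov exponent for a class of circle maps without critical points. Doukhan and Truquet [4] give uniformly ergodic autoregressions that CRN fails to synchronize.

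In this paper we find the exact asymptotics of CRN for the random logistic map when $\alpha\le1$. We then show that its failure is shared by every coordinatewise coupling. Thus, without monotonicity, the CWD can stay bounded away from $0$ for a smooth, geometrically ergodic chain on an interval, even when each CRN step is Wasserstein optimal.

In Section 2 we fix notation and state the standard results that we use. In Section 3 we give the invariant measure of the pair (Theorem 3.1). In Section 4 we compute the expected distance under CRN (Theorem 4.1). In Section 5 we prove lower bounds for the CWD (Theorems 5.1 and 5.2). Section 6 gives numerical values, and Section 7 contains the proofs.

## 2 Background

### 2.1 Notation and definitions

**Markov chain notation.** Fix $\alpha>\frac12$. Put $q(x)=4x(1-x)$, $\mu=\mathrm{Beta}(\alpha+\frac12,\alpha-\frac12)$ and $\pi_\alpha=\mathrm{Beta}(\alpha,\alpha)$. Throughout, $\beta\sim\mu$. We write $f_n(x)$ for the state after $n$ steps from $x\in(0,1)$, and $\mathcal L(X)$ for the law of $X$. Constants $C,c>0$ may depend on $\alpha$ and may change between lines.

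**CRN.** If $q(x)=q(y)$, the two copies meet in one step. Otherwise $Z_n=(f_n(x),f_n(y))$ is a Markov chain on
$$\Omega=\{(x,y)\in(0,1)^2:\ y\ne x,\ y\ne1-x\}.$$
We denote its kernel by $P$ and set
$$d_n(x,y)=E|f_n(x)-f_n(y)|,\qquad a_n=\iint d_n\,d\pi_\alpha\,d\pi_\alpha .$$
The function $d_n$ satisfies the triangle inequality, and $d_n=P^nd_0$ on $\Omega$.

**Wasserstein distance and CWD.** Let $W_n(x,y)$ be the Wasserstein distance of order $1$ between $\mathcal L(f_n(x))$ and $\mathcal L(f_n(y))$. A *coordinatewise coupling* is a sequence of independent pairs $(\beta_i,\beta_i')$, each with both marginals $\mu$. It drives the chains
$$X_i=\beta_iq(X_{i-1}),\qquad Y_i=\beta_i'q(Y_{i-1}).$$
Following [11], the CWD $\widetilde W_n(x,y)$ is the infimum of $E|X_n-Y_n|$ over these couplings, with $X_0=x$ and $Y_0=y$. The law of each pair may depend on $i,n,x,y$. Clearly $W_n\le\widetilde W_n\le d_n$.

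We write $\widetilde W_n(x,\pi_\alpha)$ for the same infimum when $Y_0\sim\pi_\alpha$ is independent of all inputs.

### 2.2 Standard results

**(F1) Geometric ergodicity** [10, Chapter 15]. Suppose a kernel $Q$ satisfies $QV\le cV+C1_J$ for a finite function $V\ge1$ and some $c<1$. Suppose also that the measures $Q(x,\cdot)$, $x\in J$, all dominate one nonzero measure carried by $J$. Then $Q$ has a unique stationary law, and its total variation distance from $Q^m(x,\cdot)$ is at most $C'V(x)\rho^m$ for some $\rho<1$.

**(F2) Recurrence** [10, Chapters 8–10 and 18]. Let $P$ be $\psi$-irreducible and aperiodic, with a nonzero $\sigma$-finite invariant measure $\nu$. It is recurrent if $\nu$ is finite, or if $\sum_kP^k(z,O)=\infty$ for some point $z$ and some small set $O$. In that case it is Harris recurrent on an absorbing set with $\nu$-null complement. Started there, it visits every set of positive $\nu$-measure infinitely often. For any two initial laws on that absorbing set, the total variation distance at time $m$ tends to $0$ (Orey's theorem).

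**(F3) Hopf decomposition** [9, Section 3.1]. For a positive contraction $P$ of $L^1(\nu)$, the space splits into a dissipative and a conservative part. For every $0\le F\in L^1(\nu)$, the sum $\sum_kP^kF$ is finite a.e. on the first, and is $0$ or $\infty$ a.e. on the second.

**(F4) Selberg's integral** [5]. For $\gamma>-\frac12$,
$$I(\gamma):=\int_0^1\!\!\int_0^1[x(1-x)y(1-y)]^{\alpha-1}|x-y|^{2\gamma}dx\,dy=\frac{\Gamma(\alpha)^2\,\Gamma(\alpha+\gamma)^2\,\Gamma(1+2\gamma)}{\Gamma(2\alpha+\gamma)\,\Gamma(2\alpha+2\gamma)\,\Gamma(1+\gamma)}.$$

### 2.3 Convergence of a single copy

Fix $0<\varepsilon<\min(\frac12,\alpha-\frac12)$ and put $R(x,y)=q(x)^{-\varepsilon}+q(y)^{-\varepsilon}$. The next lemma collects routine estimates.

**Lemma 2.1.** *There are $C$ and $\rho\in(0,1)$ such that, for all $x,y\in(0,1)$ and $n\ge0$:*

1. *$E\,q(f_n(x))^{-\varepsilon}<\infty$ and $\|\mathcal L(f_n(x))-\pi_\alpha\|_{TV}\le Cq(x)^{-\varepsilon}\rho^n$. In particular, $W_n(x,y)\le CR(x,y)\rho^n$.*
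2. *$d_n(x,y)\le2a_{\lceil n/2\rceil}+C\rho^{n/2}R(x,y)$.*
3. *$a_{n+1}\le a_n$.*

The proof is in Section 7.1.

## 3 An invariant measure for CRN

Define a measure $\nu$ and a function $\delta$ on $\Omega$ by
$$\nu(dx,dy)=\frac{[q(x)q(y)]^{\alpha-1}}{|x-y|^{2\alpha-1}}\,dx\,dy,\qquad \delta(x,y)=\frac{|x-y|}{[q(x)q(y)]^{1/4}} .$$
The measure $\nu$ is finite exactly when $\alpha<1$. Let $\lambda$ be the probability measure on $(-\pi,\pi)$ with density proportional to $|\sin\theta|^{2\alpha-2}$.

**Theorem 3.1.** *Let $\alpha>\frac12$. For $z=(x,y)\in\Omega$ and $\beta\in(0,1)$, write $z'=(x',y')=(\beta q(x),\beta q(y))$. There is an angle $\Theta=\Theta(z,\beta)$ such that $(z,\beta)\mapsto(z',\Theta)$ is a bijection, up to null sets, that carries $\nu\otimes\mu$ to $\nu\otimes\lambda$. In particular, $\nu$ is invariant for $P$.*

*Moreover, with $A=\sqrt{1-x'}$ and $B=\sqrt{1-y'}$,*
$$\frac{\delta(z')}{\delta(z)}=\frac{|A-Be^{i\Theta}|}{\sqrt{AB}}\ \ge\ |2\sin(\Theta/2)|. \tag{1}$$

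The proof is in Section 7.2.

The theorem lets us run the pair backwards. Given $z'$, draw $\Theta\sim\lambda$ and recover $z$. This defines a kernel $\widehat P$ such that, for measurable $F,G\ge0$,
$$\int F\cdot PG\,d\nu=\int G\cdot\widehat PF\,d\nu. \tag{2}$$
By (1), along the backward chain $-\log\delta$ is a random walk with i.i.d. steps plus a nondecreasing process. Treating the logarithm of the distance as a random walk is an old heuristic [15], and approximate versions of it are used in [1, 7]. Here the decomposition is exact at all distances.

## 4 The expected distance under CRN

**Theorem 4.1.** *Let $(x,y)\in\Omega$, and simulate $X_n=f_n(x)$ and $Y_n=f_n(y)$ by CRN.*

1. *If $\frac12<\alpha<1$, then $\mathcal L(X_n,Y_n)\to\nu/\nu(\Omega)$ in total variation. Moreover,*
$$E|X_n-Y_n|\to\ell(\alpha):=\frac{(2\alpha-1)\,|\tan\pi\alpha|}{\pi\alpha},\qquad \mathrm{Corr}(X_n,Y_n)\to2\alpha-1 .$$
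2. *If $\alpha=1$, then*
$$E|X_n-Y_n|\sim\sqrt{\frac{6}{\pi^3n}} .$$
3. *If $\alpha>1$, then $E|X_n-Y_n|\le CR(x,y)\rho_1^n$ for some $\rho_1=\rho_1(\alpha)<1$.*

*In cases 1 and 2 we also have $a_n\sim E|X_n-Y_n|$, and almost surely $\liminf|X_n-Y_n|=0$ and $\limsup|X_n-Y_n|=1$.*

The proof is in Sections 7.3–7.5.

So the expected distance tends to $0$ exactly when $\alpha\ge1$. At $\alpha=1$ the copies come together in mean but not almost surely.

## 5 Lower bounds for every coordinatewise coupling

For $n\ge2$ the map $f_n$ need not be monotone in its inputs, so another coordinatewise coupling might do much better than CRN. The next theorem rules this out.

**Theorem 5.1.** *Let $\frac12<\alpha\le1$ and $(x,y)\in\Omega$. There is $c=c(\alpha,x,y)>0$ such that, for all large $n$,*
$$c\,d_n(x,y)\le\widetilde W_n(x,y)\le d_n(x,y).$$
*Hence $\liminf\widetilde W_n(x,y)>0$ if $\alpha<1$, and $\widetilde W_n(x,y)$ has exact order $n^{-1/2}$ if $\alpha=1$. In both cases $W_n(x,y)$ decays geometrically.*

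The proof is in Section 7.6.

When the second copy is stationary, we can also identify the constant.

**Theorem 5.2.** *Let $x\in(0,1)$. Then*
$$\widetilde W_n(x,\pi_\alpha)\to\ell(\alpha)\quad\text{if }\tfrac12<\alpha<1,\qquad\qquad \widetilde W_n(x,\pi_\alpha)\sim\sqrt{\frac6{\pi^3n}}\quad\text{if }\alpha=1.$$
*CRN attains both asymptotics.*

The proof is in Section 7.7.

**Remark 5.3.** The interval flips and merges of [11, Section 6] give coordinatewise couplings when they are fixed in advance and applied to each input with independent auxiliary variables. By Theorem 5.1, for $\alpha\le1$ they gain at most a constant factor in the long run. The theorem does not apply to couplings that adapt to the current states.

**Remark 5.4.** The constant in Theorem 5.1 cannot be taken arbitrarily close to $1$. Couple $X_1$ and $Y_1$ maximally, and use CRN afterwards. Theorem 4.1 and dominated convergence, using (9) below, give $\limsup\widetilde W_n/d_n\le\Pr(X_1\ne Y_1)<1$.

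## 6 Examples

**Numerical Example 6.1.** Take $\alpha=0.6$ and $(x,y)=(\frac12,\frac18)$, as in [11]. The expected distance under CRN tends to $\ell(0.6)\approx0.327$, and the correlation tends to $0.2$. The Monte Carlo estimates of the distance in [11] are $0.331$ at $n=100$ and $0.343$ at $n=10^5$.

**Numerical Example 6.2.** We have $\ell(\frac34)=2/(3\pi)$. As $\alpha\downarrow\frac12$, $\ell(\alpha)\to4/\pi^2$, which is the mean distance between two independent arcsine variables. At $\alpha=1$ the expected distance is asymptotically about $0.44/\sqrt n$.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

*Part 1.* Let $V=q^{-\varepsilon}$ and $u=q(x)$. Then
$$EV(\beta u)/V(x)=E[4\beta(1-\beta u)]^{-\varepsilon}.$$
This is at most $E[4\beta(1-\beta)]^{-\varepsilon}<\infty$, and it tends to $E(4\beta)^{-\varepsilon}$ as $u\to0$. The duplication formula for $\Gamma$ gives $E(4\beta)^{-\alpha}=\frac12$, so $E(4\beta)^{-\varepsilon}<1$ by Jensen's inequality.

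The drift condition of (F1) therefore holds with $J=\{q\ge\eta\}$ for some $\eta\in(0,\frac12)$. For $x\in J$, the density of $\beta u$ is uniformly bounded below on $[\eta/3,\eta/2]\subset J$. Now apply (F1). The drift condition also gives $EV(f_n(x))<\infty$.

*Part 2.* Put $e_k(x)=\int d_k(x,w)\,\pi_\alpha(dw)$. Then $0\le e_k\le1$ and $\int e_k\,d\pi_\alpha=a_k$. The triangle inequality gives $d_k(x,y)\le e_k(x)+e_k(y)$. Hence, by Part 1,
$$d_n(x,y)\le Ee_{n-m}(f_m(x))+Ee_{n-m}(f_m(y))\le2a_{n-m}+C\rho^mR(x,y).$$
Take $m=\lfloor n/2\rfloor$.

*Part 3.* We use the Hilbert space embedding familiar from energy distances [14]. Regard $F_x=1_{[0,f_n(x)]}$ as an element of $L^2$ of the product of the input space with $[0,1]$. Then $\|F_x-F_y\|^2=d_n(x,y)$. For a random point $Y$ with an independent copy $\tilde Y$,
$$\operatorname{Var}F_Y:=E\|F_Y-EF_Y\|^2=\tfrac12Ed_n(Y,\tilde Y).$$
Take $Y=\beta q(Y_0)$, where $Y_0\sim\pi_\alpha$ is independent of $\beta$. Then $\operatorname{Var}F_Y=a_n/2$. Conditioning on $\beta$ gives
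$$E\operatorname{Var}(F_Y\mid\beta)=\tfrac12a_{n+1},\qquad \operatorname{Var}E[F_Y\mid\beta]=\tfrac12(a_n-a_{n+1}). \tag{3}$$
The last quantity is nonnegative. ∎

### 7.2 Proof of Theorem 3.1

Put
$$s=\sqrt\beta\,(1-2x),\qquad t=\sqrt\beta\,(1-2y),\qquad H=\sqrt{1-\beta},\qquad r=|s+t| .$$
Then $s^2+H^2=A^2$ and $t^2+H^2=B^2$. So the triangle with vertices $(-s,0)$, $(t,0)$ and $(0,H)$ has sides $A,B$, base $r$ and height $H$. Let
$$\Theta=\arctan(s/H)+\arctan(t/H)$$
be its signed apex angle. The law of cosines and the area formula give
$$r=|A-Be^{i\Theta}|,\qquad rH=AB|\sin\Theta|. \tag{4}$$

*Bijection.* Let $x'\ne y'$ in $(0,1)$ and $0<|\Theta|<\pi$ be given. They determine the triangle and its orientation, and hence $s,t,H$. Since $0<H\le A<1$, we have $\beta=1-H^2\in(0,1)$. Also $s^2=A^2-H^2<\beta$ and $t^2<\beta$, so $x,y\in(0,1)$. Finally, $s^2\ne t^2$ gives $(x,y)\in\Omega$.

*Jacobian.* We may assume $st\ne0$. At fixed $\beta$, the map $(x,y)\mapsto(x',y')$ has absolute Jacobian $16\beta|st|$. At fixed $(x',y')$, we have $\partial\Theta/\partial H=-1/s-1/t$, so $|\partial\Theta/\partial\beta|=r/(2H|st|)$. Therefore
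$$dx\,dy\,d\beta=\frac H{8\beta r}\,dx'\,dy'\,d\Theta .$$

*Densities.* We have
$$q(x)q(y)=\frac{x'y'}{\beta^2},\qquad |x-y|=\frac{|x'-y'|}{2\sqrt\beta\,r}. \tag{5}$$
Let $h$ be the density of $\nu$. On substituting (5), all powers of $\beta$ cancel, and (4) gives
$$\begin{aligned}h(z)\,\beta^{\alpha-1/2}(1-\beta)^{\alpha-3/2}\frac H{8\beta r}&=2^{2\alpha-4}\,\frac{(x'y')^{\alpha-1}}{|x'-y'|^{2\alpha-1}}\,(rH)^{2\alpha-2}\\&=4^{-\alpha}\,h(z')\,|\sin\Theta|^{2\alpha-2}.\end{aligned}$$
By the duplication formula,
$$4^{-\alpha}\int_{-\pi}^{\pi}|\sin\theta|^{2\alpha-2}d\theta=\frac{\Gamma(\alpha+\frac12)\Gamma(\alpha-\frac12)}{\Gamma(2\alpha)},$$
which is the normalizing constant of $\mu$. Thus $\nu\otimes\mu$ is carried to $\nu\otimes\lambda$.

Finally, (5) and $q(x')q(y')=16x'y'A^2B^2$ give $\delta(z')/\delta(z)=r/\sqrt{AB}$. Since $r^2=(A-B)^2+4AB\sin^2(\Theta/2)$, we obtain (1). ∎

### 7.3 Proof of Theorem 4.1 for $\alpha<1$

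We first check the hypotheses of (F2).

**Lemma 7.1.** *For every $\alpha>\frac12$, the kernel $P$ is $\psi$-irreducible and aperiodic. Some open ball $O$ with closure in $\Omega$ is small and can be reached from every point of $\Omega$. The measure $P^2(z,\cdot)$ has a density $p_2(z,w)$ that is jointly lower semicontinuous on $\Omega^2$.*

*Proof.* Let $u=q(x)$ and $v=q(y)$, so $u\ne v$. The ratio
$$\frac{X_2}{Y_2}=\frac{u(1-\beta_1u)}{v(1-\beta_1v)}$$
has nonzero derivative in $\beta_1$ and does not involve $\beta_2$. Also $Y_2$ is a positive multiple of $\beta_2$. So $(z,\beta_1,\beta_2)\mapsto(z,Z_2)$ is a diffeomorphism onto an open set. The density $p_2$ is positive and continuous on this set, and zero elsewhere.

For $n\ge2$, the $n$-step density $p_n(z,w)=E_z\,p_2(Z_{n-2},w)$ is lower semicontinuous by Fatou's lemma. It is positive whenever some $n$ inputs in $(0,1)$ lead from $z$ to $w\in\Omega$. We claim that $z^*=(\frac12,\frac14)$ can be reached in this way from any $z\in\Omega$, for every large $n$.

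(a) Let $M$ be the larger of the values of $q$ at the two current coordinates. While $M\le\frac12$, use the input $\frac34$. This keeps the pair in $\Omega$ and multiplies $M$ by at least $\frac{15}8$. Once $M>\frac12$, use the input $1/(2M)$. We arrive at $(s,\frac12)$ or $(\frac12,s)$ with $0<s<\frac12$. The same procedure takes any single point to $\frac12$, in at least one step.

(b) From $(s,\frac12)$, use the input $1-\eta$ with $\eta$ small. Then use the inputs that take $q(s)$ to $\frac12$, adjusting the last one continuously in $\eta$ so that the first coordinate lands on $\frac12$. The final second coordinate is positive, is continuous in $\eta$, and tends to $0$ with $\eta$. So all points $(\frac12,t)$ with $t>0$ small are reached in the same number of steps. By symmetry, from $(\frac12,s)$ we can reach a point $(t,\frac12)$, so this case reduces to the first.

(c) The input $\frac12$ fixes $\frac12$ and replaces $1-2t$ by $(1-2t)^2$. For large $k$, choose $t\in(0,\frac12)$ in (b) with $(1-2t)^{2^k}=\frac12$. Then $k$ more steps lead to $z^*$. This proves the claim.

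By lower semicontinuity, there are $n_0$ and a ball $O$ around $z^*$ such that $p_{n_0}$ and $p_{n_0+1}$ are bounded below by a positive constant on $O\times O$. Every point reaches $O$ with positive probability. The lemma follows. ∎

Since $P^2(z,\cdot)\ll\nu$, the conclusions of (F2) hold from *every* initial law on $\Omega$ as soon as $P$ is recurrent. Every nonempty open set is then visited infinitely often, which gives the almost sure statements of Theorem 4.1.

Now let $\alpha<1$. Then $\nu$ is finite, so $P$ is recurrent, and $\mathcal L(Z_n)\to\nu/\nu(\Omega)$ in total variation from every initial law. By (F4) and the reflection formula, both $d_n(x,y)$ and $a_n$ converge to
$$\frac{I(1-\alpha)}{I(\frac12-\alpha)}=\frac{2\,\Gamma(\alpha+\frac12)\,\Gamma(\frac32-\alpha)}{\pi\,\Gamma(1+\alpha)\,\Gamma(1-\alpha)}=\ell(\alpha).$$
Similarly,
$$E(X_n-Y_n)^2\to\frac{I(\frac32-\alpha)}{I(\frac12-\alpha)}=\frac{1-\alpha}{2\alpha+1}.$$
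Both marginals tend to $\pi_\alpha$, which has variance $1/(4(2\alpha+1))$. So the correlation tends to $2\alpha-1$. ∎

### 7.4 Proof of Theorem 4.1 for $\alpha=1$

Here $\nu=dx\,dy/|x-y|$, and $\pi_1$ and $\lambda$ are uniform. Write $\bar a_n=\sum_{k<n}a_k$ and $\bar d_n=\sum_{k<n}d_k$. Summing Lemma 2.1(2) gives
$$\bar d_n\le4\bar a_n+CR\le C\,\bar a_nR. \tag{6}$$

**Step 1: the backward chain.** Let $\widehat Z_k$ have kernel $\widehat P$, driven by i.i.d. uniform angles $\Theta_1,\Theta_2,\dots$, with $\widehat Z_0$ uniform on $\Omega$. The uniform law has density $d_0$ with respect to $\nu$. So (2) gives, for $F\ge0$,
$$EF(\widehat Z_k)=\int F\,d_k\,d\nu .$$
Put $L_k=-\log\delta(\widehat Z_k)$. By (1),
$$L_k-L_{k-1}=\xi_k+\eta_k,\qquad \xi_k=\log|2\sin(\Theta_k/2)|,\qquad\eta_k\ge0 .$$
The Fourier series $\log|2\sin(\theta/2)|=-\sum_{j\ge1}j^{-1}\cos j\theta$ shows that $\xi_k$ has mean $0$ and variance $\sigma^2=\pi^2/12$.

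By Jensen's formula, the average of $\log|A-Be^{i\theta}|$ over $\theta$ is $\log\max(A,B)$. Hence
$$E[\eta_k\mid\widehat Z_{k-1}]=g(\widehat Z_{k-1}),\qquad g(x,y)=\frac14\left|\log\frac{1-x}{1-y}\right| .$$
Substituting the ratio of the smaller to the larger of $1-x$ and $1-y$ gives
$$\int g\,d\nu=\frac12\int_0^1\frac{-\log t}{1-t}\,dt=\frac{\pi^2}{12}=\sigma^2 .$$
The logarithmic mean dominates the geometric mean, so $g(x,y)/|x-y|\le\frac14[(1-x)(1-y)]^{-1/2}$. As $\varepsilon<\frac12$, it follows that $gR\in L^1(\nu)$.

Set
$$S_n=\sum_{k=1}^n\xi_k,\qquad K_n=\sum_{k=1}^n\eta_k,\qquad M_n=\max_{0\le k\le n}(-S_k).$$
Then $EK_n=\int g\,\bar d_n\,d\nu$. Donsker's theorem and Doob's $L^2$ inequality give $EM_n\sim\sigma\sqrt{2n/\pi}$.

**Step 2: a lower bound.** For $k\le n$ we have $K_n\ge K_k=L_k-L_0-S_k$. Therefore
$$K_n\ge M_n-L_0-\max_{k\le n}(-L_k).$$
Here $E|L_0|<\infty$. Also $E\delta(\widehat Z_k)\le\int\delta\,d\nu<\infty$, so Jensen's inequality gives
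$$E\max_{k\le n}(-L_k)\le\log\sum_{k=0}^nE\delta(\widehat Z_k)\le\log(n+1)+C.$$
Thus
$$EK_n\ge EM_n-\log(n+1)-C. \tag{7}$$
By (6), $EK_n\le C\bar a_n$. Hence $\bar a_n\ge c\sqrt n$.

**Step 3: recurrence.** The function $\bar d_n/\bar a_n$ has Lebesgue integral $1$ and is dominated by the integrable function $CR$. Since $\bar a_n\to\infty$, dominated convergence shows that $\sum_kP^kd_0=\infty$ on a set of positive measure.

Now $P$ is a positive contraction of $L^1(\nu)$ by Theorem 3.1, and $d_0\in L^1(\nu)$. So the conservative part in (F3) has positive measure. By Lemma 7.1, $\sum_kP^k1_O>0$ everywhere, so this sum is infinite somewhere. By (F2), $P$ is recurrent.

**Step 4: forgetting the initial values.** Fix $z\in\Omega$. Let $\Delta_m$ be the variation measure of $P^m(z,\cdot)-(\pi_1\otimes\pi_1)P^m$. Then $\Delta_m(\Omega)\to0$ by (F2), and $\int R\,d\Delta_m<\infty$ by Lemma 2.1(1). For $k\ge m$, Lemma 2.1(2) gives
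$$|d_k(z)-a_k|\le\int d_{k-m}\,d\Delta_m\le2\Delta_m(\Omega)\,a_{\lceil(k-m)/2\rceil}+C_{m,z}\,\rho^{k/2}. \tag{8}$$
Summing over $k$ gives $\limsup_n|\bar d_n(z)/\bar a_n-1|\le4\Delta_m(\Omega)$. Letting $m\to\infty$, we see that $\bar d_n/\bar a_n\to1$ pointwise. By (6) and dominated convergence,
$$\frac1{\bar a_n}\int F\,\bar d_n\,d\nu\to\int F\,d\nu\qquad\text{whenever }FR\in L^1(\nu).$$
In particular, $EK_n\sim\sigma^2\bar a_n$.

**Step 5: the matching upper bound.** Fix $T>0$. Let $\tau$ be the last $k\in\{1,\dots,n\}$ with $L_k\le T$, and let $\tau=0$ if there is none. Then $K_\tau\le T+|L_0|+M_n$, and so
$$K_n\le T+|L_0|+M_n+\sum_{k=1}^n\eta_k1_{\{L_k>T\}} .$$
The last sum has expectation $\int g_T\,\bar d_n\,d\nu$, where
$$g_T(z)=E[\eta_11_{\{L_1>T\}}\mid\widehat Z_0=z]\le g(z).$$
By Step 4,
$$\sigma^2\le\liminf_n\frac{EM_n}{\bar a_n}+\int g_T\,d\nu .$$
The integral tends to $0$ as $T\to\infty$, by dominated convergence. On the other hand, (7) and $\bar a_n\ge c\sqrt n$ give $\limsup_nEM_n/\bar a_n\le\sigma^2$. Hence $\bar a_n\sim\sigma^{-1}\sqrt{2n/\pi}$.

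Since $a_n$ is nonincreasing, the monotone density theorem yields
$$a_n\sim\frac1{\sigma\sqrt{2\pi n}}=\sqrt{\frac6{\pi^3n}} .$$
Finally, (8) gives $\limsup_n|d_n(z)/a_n-1|\le2\sqrt2\,\Delta_m(\Omega)$ for every $m$. So $d_n(z)\sim a_n$. ∎

### 7.5 Proof of Theorem 4.1 for $\alpha>1$

Let $\Lambda(\kappa)=\int|2\sin(\theta/2)|^{-\kappa}\lambda(d\theta)$. This function is strictly convex on $[0,2\alpha-2]$, with $\Lambda(0)=1$ and
$$\Lambda(2\alpha-2)=\frac{\int_{-\pi}^\pi|\cos(\theta/2)|^{2\alpha-2}d\theta}{\int_{-\pi}^\pi|\sin\theta|^{2\alpha-2}d\theta}=1 .$$
Choose $\kappa$ with $\max(0,2\alpha-3)<\kappa<2\alpha-2$. Then $\Lambda(\kappa)<1$, and (1) gives $\widehat P\delta^\kappa\le\Lambda(\kappa)\delta^\kappa$.

The measure $\pi_\alpha\otimes\pi_\alpha$ has density $Cd_0^{2\alpha-1}$ with respect to $\nu$, and $d_0^{2\alpha-1}\le\delta^\kappa$. By (2),
$$a_n\le C\int\delta^\kappa\,P^nd_0\,d\nu\le C\Lambda(\kappa)^n\iint|x-y|^{2-2\alpha+\kappa}[q(x)q(y)]^{\alpha-1-\kappa/4}dx\,dy .$$
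The last integral is finite by the choice of $\kappa$. Lemma 2.1(2) completes the proof. ∎

### 7.6 Proof of Theorem 5.1

Let $\frac12<\alpha\le1$. We first record that
$$d_n\le Ca_nR,\qquad\text{and}\qquad\liminf_n\inf_{\mathcal K}\frac{d_n}{a_n}\ge1\quad\text{for compact }\mathcal K\subset\Omega. \tag{9}$$
The first bound follows from Lemma 2.1(2) and the asymptotics of $a_n$. For the second, let $z_n\to z\in\Omega$ along a subsequence. We have $d_n(z_n)=\int p_2(z_n,w)\,d_{n-2}(w)\,dw$. Lemma 7.1, Theorem 4.1 and Fatou's lemma give $\liminf d_n(z_n)/a_n\ge1$.

We also need the following fact:
$$v\mapsto\mathcal L(q(\beta v))\ \text{ is injective on }[0,1]. \tag{10}$$
Indeed, $v=0$ gives a point mass. For $0<v<1$ and small $t>0$,
$$\Pr\big(q(\beta v)\le q(t)\big)=\Pr(\beta\le t/v). \tag{11}$$
This determines $v$ and has order $t^{\alpha+1/2}$. For $v=1$ the left side is at least $\Pr(\beta\ge1-t)$, which has the larger order $t^{\alpha-1/2}$.

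Suppose now that the theorem fails. Then there are $n_j\to\infty$ and coordinatewise couplings, indexed by $j$, with $E|X_{n_j}-Y_{n_j}|=o(a_{n_j})$. Put $U_m=q(X_m)$ and $V_m=q(Y_m)$. Their marginal laws do not depend on $j$. For $m\ge1$ these laws have no atoms. Their supports are intervals with left endpoint $0$, being closures of continuous images of $(0,1)^m$. Let $I_m$ and $J_m$ be the interiors of these supports.

**Step 1: each copy almost determines the other.** Fix $m\ge1$. Let $\tilde Y_m$ be a conditionally independent copy of $Y_m$ given $U_m$, independent of the later inputs. Run it forward with the inputs $\beta_i'$, $i>m$.

For $n>m$, the variable $X_n$ depends on the first $m$ steps only through $U_m$. So $(X_n,\tilde Y_n)$ and $(X_n,Y_n)$ have the same law. By the triangle inequality,
$$E\,d_{n_j-m}(Y_m,\tilde Y_m)=E|Y_{n_j}-\tilde Y_{n_j}|\le2E|X_{n_j}-Y_{n_j}|=o(a_{n_j}).$$
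By (9), $\Pr((Y_m,\tilde Y_m)\in\mathcal K)\to0$ for each compact $\mathcal K\subset\Omega$. Both variables have one fixed law on $(0,1)$, so $q(Y_m)-q(\tilde Y_m)\to0$ in probability. Therefore, as $j\to\infty$,
$$E\big(V_m-E[V_m\mid U_m]\big)^2=\tfrac12E\big(q(Y_m)-q(\tilde Y_m)\big)^2\to0 .$$
The same holds with $U$ and $V$ exchanged.

**Step 2: passing to a limit.** Pass to a subsequence along which the laws of the first three input pairs converge weakly. Their limits define a coordinatewise coupling for three steps. We claim that, under this coupling and for $m=2,3$, we have $V_m=\varphi_m(U_m)$ a.s., where $\varphi_m$ is continuous and strictly monotone on $I_m$.

Under the $j$th coupling, write $E[V_{m+1}\mid U_{m+1}]=G_j(U_{m+1})$ with $0\le G_j\le1$. For integers $k\ge1$, put
$$\psi_k(v)=E\,q(\beta v)^k,\qquad H_{j,k}(u)=E\,G_j(q(\beta u))^k .$$
The pair $(\beta_{m+1},\beta'_{m+1})$ is independent of $(U_m,V_m)$. Conditioning on $(U_m,V_m)$ and using Step 1, we get
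$$E|\psi_k(V_m)-H_{j,k}(U_m)|\le k\,E|V_{m+1}-G_j(U_{m+1})|\to0 .$$

The map $u\mapsto\mathcal L(\beta u)$ is continuous in total variation on $(0,1]$, so the functions $H_{j,k}$ are equicontinuous there. Along a further subsequence, $H_{j,k}\to H_k$ locally uniformly for every $k$. Under the limit coupling we then have $\psi_k(V_m)=H_k(U_m)$ a.s. for all $k$.

Moments determine laws on $[0,1]$. So by (10), $\Psi=(\psi_k)_{k\ge1}$ is a homeomorphism of $[0,1]$ onto a compact set. By continuity, $(H_k)_{k\ge1}$ maps all of $I_m$ into this set. Hence $\varphi_m=\Psi^{-1}\circ(H_k)_{k\ge1}$ is continuous on $I_m$, and $V_m=\varphi_m(U_m)$ a.s.

By symmetry, $U_m=\chi_m(V_m)$ a.s. with $\chi_m$ continuous on $J_m$. By continuity, $\chi_m(\varphi_m(u))=u$ whenever $\varphi_m(u)\in J_m$. The function $\varphi_m$ takes values in $\overline{J_m}$, and it is constant on no interval because $V_m$ has no atoms. If it were not injective, it would take a whole interval of values twice, including values in $J_m$. This is impossible, and the claim follows.

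**Step 3: no such limit exists.** Work under the limit coupling, and let $m\in\{1,2\}$. For almost every value $(u,v)$ of $(U_m,V_m)$, we have $u,v\in(0,1)$ and
$$\varphi_{m+1}(q(\beta u))\overset{d}{=}q(\beta v). \tag{12}$$
If $\varphi_{m+1}$ were decreasing, then for small $u$ the left side would be at least $\varphi_{m+1}(4u)>0$. But the right side has $0$ in its support. So $\varphi_{m+1}$ is increasing, and $\varphi_{m+1}(0+)=0$.

For small $t>0$, define $t'\in(0,\frac12)$ by $q(t')=\varphi_{m+1}(q(t))$. By (11) and (12), $\Pr(\beta\le t/u)=\Pr(\beta\le t'/v)$ for all small $t$. Hence $t'/t=v/u$ for all small $t$. The map $t\mapsto t'$ does not depend on $(u,v)$. So there is a constant $c_m>0$ with
$$V_m=c_mU_m\ \text{ a.s.},\qquad\varphi_{m+1}(q(t))=q(c_mt)\ \text{ for small }t .$$

The first identity with $m=2$ gives $\varphi_2(u)=c_2u$. The second with $m=1$ then gives $c_2\,q(t)=q(c_1t)$ for small $t$. Comparing coefficients, $c_2=c_1$ and $c_2=c_1^2$, so $c_1=1$.

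Thus $U_1=V_1$ a.s., and $q(\beta q(x))$ has the same law as $q(\beta q(y))$. By (10), $q(x)=q(y)$. This contradicts $(x,y)\in\Omega$. ∎

### 7.7 Proof of Theorem 5.2

By Theorem 4.1, it suffices to show that $\widetilde W_n(x,\pi_\alpha)\sim a_n$. Under CRN the expected distance is $\int d_n(x,y)\,\pi_\alpha(dy)$. This is asymptotic to $a_n$, by Theorem 4.1, (9) and dominated convergence.

For the lower bound, take any coordinatewise coupling of $n+1$ steps. Define $F$ and $F'$ as in Section 7.1, using the inputs $\beta_2,\dots,\beta_{n+1}$ and $\beta_2',\dots,\beta_{n+1}'$ respectively. Both take values in the $L^2$ space built on the joint law of these inputs.

Let $\zeta=(\beta_1,\beta_1')$. The later inputs are independent of $(\zeta,Y_0)$, and $X_1$ is a function of $\zeta$. By (3),
$$\begin{aligned}E|X_{n+1}-Y_{n+1}|&=E\|F_{X_1}-F'_{Y_1}\|^2\\&=E\big\|F_{X_1}-E[F'_{Y_1}\mid\zeta]\big\|^2+\tfrac12a_{n+1}\\&\ge\Big(\sqrt{\operatorname{Var}F_{X_1}}-\sqrt{\tfrac12(a_n-a_{n+1})}\Big)^2+\tfrac12a_{n+1}.\end{aligned}$$
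The last line does not depend on the coupling.

If $\tilde X_1$ is an independent copy of $X_1$, then $(X_1,\tilde X_1)\in\Omega$ a.s. So Theorem 4.1 and Fatou's lemma give
$$\operatorname{Var}F_{X_1}=\tfrac12E\,d_n(X_1,\tilde X_1)\ge\big(\tfrac12-o(1)\big)a_n .$$
Since $a_{n+1}/a_n\to1$, we conclude that $\widetilde W_{n+1}(x,\pi_\alpha)\ge(1-o(1))\,a_{n+1}$. ∎
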